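# Exact Asymptotics of the Optimal Error Probability above the Critical Rate for Almost All Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest error probability of block codes for a memoryless classical-quantum channel at a fixed rate between the critical rate and the capacity. Its exponent is known, but the published upper and lower bounds differ by a power of the block length. We determine it up to a factor $1+o(1)$ for almost every channel with a given finite input alphabet and finite output dimension, at almost every rate in this range. The asymptotic value is the minimum of an explicit convex functional of the codeword distribution, and random coding attains it. No symmetry is assumed. The precise hypotheses are that the output states are invertible, that the optimizer of the exponent is nondegenerate, and that a certain trigonometric curve of matrices is essentially injective. The last hypothesis excludes channels with commuting outputs.

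## I. Introduction

Random coding shows that good codes exist, but it does not say whether a carefully designed code can do better. Above the critical rate no design improves the exponent of the error probability. Any remaining advantage must lie in the subexponential factor, and to see it one needs estimates with vanishing relative error.

For classical channels such estimates are available for the random code itself. Dobrushin [1] treated strongly symmetric channels, and Gallager [2] treated rates below the critical rate. Honda [3], [4] covered general memoryless channels, including the lattice and singular cases. For optimal codes, Altuğ and Wagner [5] found the order of the subexponential factor on symmetric channels. Their bounds leave a constant gap.

Less is known for classical-quantum channels. Burnashev and Holevo [6] proved the random coding bound for pure states, and Dalai [7] proved the sphere-packing bound. Renes [8] and Li and Yang [9] showed that the sphere-packing exponent is achievable for mixed states above the critical rate. Cheng and Liu [10] reduced the prefactor of the upper bound to a constant. The lower bounds of Cheng, Hsieh and Tomamichel [11] have polynomially decaying prefactors, so a power of the block length separates the two sides. Sharper results exist for two hypotheses, where the Helstrom error is comparable to a harmonic mean [12] and is asymptotic to it for noncommuting invertible states [13]. At fixed error probability, the logarithmic term of the code size was obtained in [14].

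In this paper we determine the error probability of the best code up to a factor $1+o(1)$, and we show that a random code attains it. We assume invertible outputs, a nondegenerate rate above the critical rate, and an injectivity condition that we call having a clock. We then prove that these assumptions hold for almost every channel at almost every rate between the critical rate and the capacity. For such channels, the program of [3], [4] therefore describes optimal codes as well as random ones.

The hard part is the converse. For a random code the contributions of different codewords to the output add up incoherently, and a structured code might arrange for them to cancel. Comparing each codeword with one reference state, as the sphere-packing argument does, cannot rule this out. We observe that a cancellation survives every operation on the output. When the states do not commute, such operations shift the eigenvalue levels of all codeword states at once. They relate the level at which errors occur to higher levels, where a good code has no room for cancellation. Schwartz's theorem on mean-periodic functions turns this relation into an inequality.

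## II. Preliminary

A channel is a family $W=(W_x)_{x\in\mathcal X}$ of density matrices on $\mathcal H=\mathbb C^d$, with $\mathcal X$ finite. **Every $W_x$ is assumed invertible.** A word $\mathbf x\in\mathcal X^n$ produces the state $W_{\mathbf x}=W_{x_1}\otimes\cdots\otimes W_{x_n}$. The error probability of a code $\mathcal C=(\mathbf x_1,\dots,\mathbf x_M)$ is

$$P_e(\mathcal C)=\min_{\{\Theta_m\}}\frac1M\sum_m\operatorname{tr}W_{\mathbf x_m}(1-\Theta_m),$$

where the minimum is over all measurements. For a fixed rate $R>0$ and $M=\lceil e^{nR}\rceil$, let $P^*(n)$ be the minimum of $P_e(\mathcal C)$ over codes. Let $P_{\rm RC}(n,Q)$ be its mean when the codewords are independent with law $Q$ on $\mathcal X^n$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Standard eigenvalue and trace inequalities are taken from [15].

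### A. Error Exponent

Let

$$E_0(\rho,P)=-\log\operatorname{tr}\Big(\sum_xP(x)W_x^{1/(1+\rho)}\Big)^{1+\rho},\qquad E(R)=\max_{\rho\ge0,\,P}\{E_0(\rho,P)-\rho R\}.$$

Invertibility makes $E_0$ bounded, so the maximum is attained. The critical rate $R_{\rm crit}$ is the infimum of the rates at which all maximizers have $\rho<1$. Between $R_{\rm crit}$ and the capacity all maximizers have $0<\rho<1$. Put $H^2(P',P)=\sum_x(\sqrt{P'(x)}-\sqrt{P(x)})^2$.

**Definition 1.** The rate $R$ is *regular* if there are a maximizer $(\rho,P)$ with $0<\rho<1$ and a constant $c>0$ such that

$$E_0(\rho',P')-\rho'R\le E(R)-cH^2(P',P)\quad\text{for all }\rho'\ge0\text{ and all }P'.\tag{1}$$

The distribution $P$ need not have full support. For a regular rate we fix $(\rho,P)$ and set

$$p=1+\rho,\quad\eta=\frac1p,\quad A=\sum_xP(x)W_x^\eta,\quad\sigma=\frac{A^p}{\operatorname{tr}A^p},\quad\tau_x=\frac{W_x^{\eta/2}A^\rho W_x^{\eta/2}}{\operatorname{tr}A^p}.$$

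Optimality of $P$ gives $\operatorname{tr}\tau_x=1$ whenever $P(x)>0$.

### B. Channels with a Clock

Consider the matrix-valued trigonometric polynomial

$$\gamma(t)=\sum_xP(x)W_x^{-it}\tau_xW_x^{it}=\sum_\omega\gamma_\omega e^{i\omega t},\qquad t\in\mathbb C.$$

Its frequencies, the $\omega$ with $\gamma_\omega\ne0$, are logarithms of ratios of two eigenvalues of one $W_x$. We have $\gamma_{-\omega}=\gamma_\omega^*$ and $\gamma(i\eta/2)=\sigma$.

**Definition 2.** The pair $(W,R)$ *has a clock* if, for all but countably many real $t$, the only complex solution of $\gamma(w)=\gamma(t)$ is $w=t$.

In that case $\gamma$ is neither constant nor periodic. Hence some $W_x$ with $P(x)>0$ fails to commute with $A$, and the frequencies generate a dense subgroup $\Gamma$ of $\mathbb R$. The following test is proved in Appendix E.

**Proposition 1.** Suppose that the two largest frequencies satisfy $\omega_1>\omega_2>0$ and $\omega_1/\omega_2\notin\mathbb Q$. Suppose also that neither $\gamma_{\omega_1}^*$ nor $\gamma_{\omega_2}$ is a multiple of $\gamma_{\omega_1}$. Then $(W,R)$ has a clock.

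## III. Exact Asymptotics for Optimal Codes

For $y>-1$, $s>0$ and a distribution $Q$ on $\mathcal X^n$, let

$$\phi(y)=y-\log(1+y),\qquad T_s(W)=\frac{W^2}{s^2+W^2},\qquad F_s(Q)=M\sum_{\mathbf x}Q(\mathbf x)T_s(W_{\mathbf x}),$$

$$J_n(Q)=\frac2{\pi M}\int_0^\infty\operatorname{tr}\phi(F_s(Q))\,ds.\tag{2}$$

Our main result is the following.

**Theorem 1.** Let $W$ have invertible outputs, let $R$ be regular, and let $(W,R)$ have a clock. Then

$$P^*(n)=(1+o(1))\min_QJ_n(Q)=(1+o(1))\min_QP_{\rm RC}(n,Q).$$

We outline the proof in Sect. V and complete it in Appendices A–D. The hypotheses exclude only a null set, as the next theorem shows. Its proof is in Appendix E.

**Theorem 2.** Fix $|\mathcal X|\ge2$ and $d\ge2$. For Lebesgue-almost every channel $W$, the hypotheses of Theorem 1 hold at almost every rate between $R_{\rm crit}$ and the capacity.

The functional $J_n$ is convex and invariant under permutations of the coordinates. Its minimization is therefore a convex problem in the distribution of the type of a codeword. Symmetry of the channel removes this minimization.

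**Corollary 1.** In the setting of Theorem 1, suppose that a group acts transitively on $\mathcal X$ and that $W_{gx}=U_gW_xU_g^*$ for unitaries $U_g$. Then $P$ is uniform and $P^*(n)=(1+o(1))J_n(P^{\otimes n})$. Every ensemble of pairwise independent uniform codewords has mean error probability $(1+o(1))P^*(n)$.

We do not reduce (2) to a single-letter constant. The theorems also say nothing about commuting channels, channels with a noninvertible output, or channels with periodic $\gamma$, such as qubit channels whose outputs all have the same spectrum.

## IV. Bounds for a Fixed Code

For a code $\mathcal C$, let $\mathcal I$ be the direct sum of $M$ copies of $\mathcal H^{\otimes n}$. Define $\iota:\mathcal H^{\otimes n}\to\mathcal I$ by $\iota f=(f,\dots,f)$, so that $\iota^*$ adds the components. Put

$$\mathbf W=\bigoplus_mW_{\mathbf x_m},\qquad\mathbf T_s=T_s(\mathbf W),\qquad N_s=\mathbf T_s^{1/2}(\iota\iota^*-1)\mathbf T_s^{1/2}.$$

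The diagonal blocks of $N_s$ vanish, and $N_s\ge-\mathbf T_s\ge-1/(1+s^2)$. We use Tyson's extension to mixed states of the bounds of Holevo and Curlander.

**Proposition 2** ([16, Theorem 9])**.** If $g=1-\frac1M\operatorname{tr}(\sum_mW_{\mathbf x_m}^2)^{1/2}$, then $g\le P_e(\mathcal C)\le2g$.

The next lemma shows that the factor of two can be lost only through negative eigenvalues of $N_s$. Let $\phi_+(y)=\phi(\max\{y,0\})$.

**Lemma 1.** Every code satisfies

$$\frac2{\pi M}\int_0^\infty\operatorname{tr}\phi_+(N_s)\,ds\le P_e(\mathcal C)\le\frac2{\pi M}\int_0^\infty\operatorname{tr}\phi(N_s)\,ds\le2P_e(\mathcal C).$$

*Proof.* For $G\ge0$ on $\mathcal I$, put

$$N_s(G)=(s^2+\mathbf W^2)^{-1/2}(\mathbf W^{1/2}G\mathbf W^{1/2}-\mathbf W^2)(s^2+\mathbf W^2)^{-1/2}.$$

The integrals $\int_0^\infty\frac a{s^2+a^2}ds=\frac\pi2$ and $\int_0^\infty\log(1+\frac{a^2}{s^2})ds=\pi a$ give

$$\frac2\pi\int_0^\infty\operatorname{tr}\phi(N_s(G))\,ds=\operatorname{tr}G+\operatorname{tr}\mathbf W-2\|\mathbf W^{1/2}G^{1/2}\|_1.\tag{3}$$

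For $G_0=\mathbf W^{1/2}\iota\iota^*\mathbf W^{1/2}$ we have $N_s(G_0)=N_s$, and (3) equals $2Mg$. Proposition 2 gives the last two inequalities.

Take an optimal measurement. Write the block matrix $(\Theta_{m'}^{1/2}W_{\mathbf x_m}^{1/2})_{m',m}$ as $\Delta+O$, where $\Delta$ is its block diagonal. Then

$$(\Delta+O)^*(\Delta+O)=G_0,\qquad\Delta^*\Delta\le\mathbf W,\qquad\|O\|_2^2=MP_e(\mathcal C).$$

Put $Y=(\mathbf W-\Delta^*\Delta)^{1/2}$, $a=\binom\Delta Y$ and $b=\binom{\Delta+O}Y$. Then $a^*a=\mathbf W$ and $G_1:=b^*b\ge G_0$. The quantity $MP_e(\mathcal C)=\|a-b\|_2^2$ is at least the right side of (3) at $G_1$. The first inequality follows because $N_s(G_1)\ge N_s$, $\phi\ge\phi_+$, and $\phi_+$ is nondecreasing. ∎

## V. Proof Outline of Theorem 1

From here to the end of Appendix D we assume the hypotheses of Theorem 1. In the lemmas $M$ may be any integer with $\frac12\le Me^{-nR}\le2$, and all estimates are uniform in the code and in $Q$. Put $\Lambda=Me^{-nE(R)}$.

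On $[0,\infty)$ the function $\phi$ is 1-Lipschitz, $\phi(y)\le\min\{y,y^2\}$, and $\phi(y)/y^2$ is nonincreasing. We also have

$$\operatorname{tr}\phi(F_s(Q))\le M\min\{d^n,s^{-2}\},$$

$$\operatorname{tr}\phi(N_s)\le-\log\det(1-\mathbf T_s)\le M\min\{d^n\log(1+s^{-2}),s^{-2}\}.$$

For a large fixed $C$, both functions thus have integral $O(e^{-n}\Lambda)$ outside $\mathcal S_n=[e^{-Cn},e^{Cn}]$. Since $T_s(W)\le(W/s)^a$ for $0\le a\le2$, we get $F_s(P^{\otimes n})\le Ms^{-\eta}A^{\otimes n}$. With $\phi(y)\le y^p$ this gives

$$J_n(P^{\otimes n})=O(ne^{-nE(R)}).\tag{4}$$

The theorem rests on three lemmas, proved in Appendices B, C and D.

**Lemma 2.** There is a constant $\kappa$ with the following property for large $n$. Let $\mathcal T_n$ be the set of words whose type $P'$ satisfies $nH^2(P',P)\le\kappa\log n$. Let $\mathsf P$ be either $J_n(Q)$, or $P_e(\mathcal C)$ for a code with empirical distribution $Q$. Then $\mathsf P\ge n^{-\kappa}e^{-nE(R)}$. If moreover $\mathsf P\le n^2e^{-nE(R)}$, then $Q(\mathcal T_n)\ge1-1/n$.

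**Lemma 3.** Let $Q$ be $P^{\otimes n}$ or a permutation-invariant distribution on $\mathcal T_n$. For pairwise independent codewords with law $Q$, we have $\mathbb E P_e(\mathcal C)\le(1+o(1))J_n(Q)$.

**Lemma 4.** Let all codewords of $\mathcal C$ lie in $\mathcal T_n$. Let $Q$ be the law of a uniformly chosen codeword with its coordinates randomly permuted. Then $P_e(\mathcal C)\ge(1-o(1))J_n(Q)$.

*Proof of Theorem 1.* Choose a permutation-invariant minimizer of $J_n$. By (4) and Lemma 2 it gives mass at least $1-1/n$ to $\mathcal T_n$. Conditioning on $\mathcal T_n$ increases $J_n$ by a factor of at most $(1-1/n)^{-2}$. Lemma 3 then yields

$$P^*(n)\le\min_QP_{\rm RC}(n,Q)\le(1+o(1))\min_QJ_n(Q).$$

In particular, the second part of Lemma 2 applies to an optimal code. Deleting its codewords outside $\mathcal T_n$ does not increase $MP_e$. It changes $M$, and hence each $J_n(Q)$, by a factor $1+O(1/n)$. Lemma 4 now gives $P^*(n)\ge(1-o(1))\min_QJ_n(Q)$. ∎

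*Proof of Corollary 1.* By (1), $P$ is unique and hence uniform. Average any $Q$ over the group acting independently on each coordinate. The result is $P^{\otimes n}$, and by convexity $J_n$ does not increase. Apply Theorem 1 and Lemma 3. ∎

We briefly explain Lemma 4. Let $\Pi$ project onto the eigenvectors of $F_s(Q)$ whose eigenvalues are not small. For $f$ in its range, put $z=\mathbf T_s\iota f$. The component $\Pi\iota^*z$ produces the eigenvalues counted in (2). They appear in $N_s$ without loss provided that

$$\|(1-\Pi)\iota^*z\|^2\ge\|z\|^2-o(1)\quad\text{for most }f.\tag{5}$$

We embed $z$ in a family $z_L$ by raising its level $\log\mathbf W$ by $L$. For large $L$ the components of $z_L$ are nearly orthogonal, since otherwise the code would make too many errors. The function $L\mapsto\iota^*z_L$ solves a system of difference equations with symbol $\gamma$. The clock lets us carry the information from large $L$ back to $L=0$, which gives (5).

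## Appendix A. An Inequality for Mean-Periodic Functions

We use spectral synthesis on the line.

**Proposition 3** (Schwartz [17])**.** A translation-invariant subspace of $C(\mathbb R)$ that is closed under locally uniform convergence is the closed span of the functions $L\mapsto L^je^{iwL}$, with $j\ge0$ and $w\in\mathbb C$, that it contains.

**Lemma 5.** Let $h\mapsto\hat h$ be a linear, adjoint-preserving map from $d\times d$ matrices to commuting bounded operators on a Hilbert space $\mathcal K$. Let $\Phi:\mathbb R\to\mathcal K$ be continuous. Suppose that

$$\hat h\Phi(L)=\sum_\omega\operatorname{tr}(h\gamma_\omega)\Phi(L+\omega)\quad\text{for all }h,L,\tag{6}$$

$$\lim_{L\to\infty}\langle\Phi(L),\Phi(L+a)\rangle=\int e^{iav}d\mu(v)\quad\text{for all }a,\tag{7}$$

where $\mu$ is a finite measure without atoms. If $\hat hy=\operatorname{tr}(h\sigma)y$ for all $h$, then $\|\Phi(0)-y\|^2\ge\mu(\mathbb R)$.

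*Proof.* We may assume that $\mathcal K$ is separable. By the spectral theorem it is an $L^2$ space on which $\hat h$ multiplies by $\operatorname{tr}h\varsigma(\xi)$, for a bounded Hermitian matrix-valued function $\varsigma$. Choose a jointly measurable version $\Phi(L,\xi)$. For almost every $\xi$, it is a locally integrable solution of

$$\sum_\omega\gamma_\omega u(L+\omega)=\varsigma(\xi)u(L).\tag{8}$$

Call a real $t$ *good* if $\gamma'(t)\ne0$ and $\gamma(w)\ne\gamma(t)$ for all complex $w\ne t$. All but countably many $t$ are good. If $\varsigma(\xi)=\gamma(t)$ with $t$ good, the only exponential monomial solving (8) is $e^{itL}$. Proposition 3, applied after mollification, gives

$$\Phi(L,\xi)=e^{itL}\Phi(0,\xi)\quad\text{for almost all such }\xi.\tag{9}$$

We now bound the mass of these $\xi$ from below. Choose a Hermitian $h$ for which $\alpha(t)=\operatorname{tr}h\gamma(t)=\sum_\omega\alpha_\omega e^{i\omega t}$ is nonconstant. Let $I$ be a component of $\{t\in\mathbb R:\alpha'(t)\ne0\}$. For $t\in I$, define a compactly supported function $w_t$ by

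$$\int w_t(b)u(b)\,db=\frac i{\alpha'(t)}\sum_\omega\alpha_\omega\int_0^\omega e^{i(\omega-b)t}u(b)\,db.$$

Then

$$\int w_t(b)e^{ibv}db=\frac{\alpha(v)-\alpha(t)}{(v-t)\alpha'(t)}.\tag{10}$$

If $\sum_\omega\alpha_\omega u(L+\omega)=\alpha(t)u(L)$, differentiation shows that $e^{-itL}\int w_t(b)u(L+b)\,db$ is constant in $L$.

Take $\chi\in C_c(\alpha(I))$ with $0\le\chi\le1$. Let $t(\xi)\in I$ solve $\alpha(t)=\operatorname{tr}h\varsigma(\xi)$ when this is possible, and set

$$\Psi(L,\xi)=\chi(\operatorname{tr}h\varsigma(\xi))\int w_{t(\xi)}(b)\Phi(L+b,\xi)\,db.$$

By the preceding remark, $|\Psi(L,\xi)|$ does not depend on $L$.

Let $G(\varsigma,\cdot)$ be a continuous function of $\varsigma$ with values in $L^1$ of a bounded interval. Then

$$\lim_{L\to\infty}\Big\|\int G(\varsigma,b)\Phi(L+b)\,db\Big\|^2=\int\Big|\int G(\gamma(v),b)e^{ibv}db\Big|^2d\mu(v).$$

For $G$ polynomial in $\varsigma$ this follows from (6) and (7). The general case follows by uniform approximation, because $\Phi$ is bounded on $[0,\infty)$.

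When $\alpha(v)=\alpha(t)$, expression (10) equals $1$ if $v=t$ and $0$ otherwise. Hence, for every continuous $g$,

$$\|g(\varsigma)\Psi(0)\|^2=\lim_{L\to\infty}\|g(\varsigma)\Psi(L)\|^2=\int_I|g(\gamma(v))|^2\chi(\alpha(v))^2d\mu(v).$$

Since $\mu$ has no atoms, $\Psi(0)$ is carried by the set $\Xi_I$ on which $\varsigma(\xi)=\gamma(t)$ for some good $t\in I$. On this set (9) gives $|\Psi(0,\xi)|\le|\Phi(0,\xi)|$. Letting $\chi\uparrow1$, we obtain $\|1_{\Xi_I}\Phi(0)\|^2\ge\mu(I)$.

The sets $\Xi_I$ are disjoint, and $\sum_I\mu(I)=\mu(\mathbb R)$. The vector $y$ vanishes on all of them, since $\sigma=\gamma(i\eta/2)$ is not the image of a good point. ∎

## Appendix B. Proof of Lemma 2

This is a sphere-packing argument in the manner of [7], [11], with polynomial losses that are uniform in the type. For positive definite $W,V$ with eigenpairs $(\lambda_i,e_i)$ and $(\nu_j,f_j)$, put

$$m(W,V)=\sum_{i,j}\min\{\lambda_i,\nu_j\}|\langle e_i,f_j\rangle|^2.$$

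In both cases of the lemma, every $V>0$ satisfies

$$\mathsf P\ge\frac14\sum_{\mathbf x}Q(\mathbf x)m(W_{\mathbf x},V)-\frac{\operatorname{tr}V}M.\tag{11}$$

For a code, sum over the messages the Nussbaum–Szkoła inequality [18]

$$\operatorname{tr}W(1-\Theta)+\operatorname{tr}V\Theta\ge\tfrac12m(W,V),\qquad0\le\Theta\le1.$$

For $J_n$, note that $\phi(y)\ge hy-h/2$ when $y\ge0$ and $0\le h\le\frac12$. Therefore $\operatorname{tr}\phi(F_s)\ge\frac12\operatorname{tr}F_sT_s(V)-\frac14\operatorname{tr}T_s(V)$. Now use

$$\frac2\pi\int_0^\infty T_s(\lambda)T_s(\nu)\,ds=\frac{\lambda\nu}{\lambda+\nu},\qquad\frac2\pi\int_0^\infty T_s(\nu)\,ds=\nu.$$

Fix a type $P'$ and a constant $b>0$. Put

$$R_n=R-\frac{b\log n}n,\qquad E_n=E(R)-c'H^2(P',P)+\frac{b'\log n}n.$$

For a suitable $c'>0$ and $b'=b'(b)$, all $\rho'\ge0$ and all $P''$ satisfy

$$E_0(\rho',P'')-\rho'R_n-(1+\rho')D(P'\|P'')\le E_n.\tag{12}$$

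For bounded $\rho'$ this follows from (1), from $D\ge H^2$, and from the triangle inequality for $H$. For large $\rho'$ it holds because $E_0$ is bounded.

For a state $\varsigma$, $a\in(0,1)$ and $v\in\mathbb R^{\mathcal X}$, consider

$$(1-a)(R_n-E_n)+\log\sum_xP'(x)e^{v_x}\operatorname{tr}W_x^a\varsigma^{1-a}-\sum_xP'(x)v_x.$$

This is concave in $\varsigma$ and convex in $(a,v)$. Put $\rho'=(1-a)/a$ and $P''\propto P'e^v$. By Hölder's inequality the maximum over $\varsigma$ is

$$(1-a)(R_n-E_n)-aE_0(\rho',P'')+D(P'\|P''),$$

which is at least $-E_n$ by (12). Sion's minimax theorem [19] provides one $\varsigma$ for which the expression is at least $-E_n$ for all $(a,v)$.

Take $v_x=-\log\operatorname{tr}W_x^a\varsigma^{1-a}$ and $V=e^{n(R_n-E_n)}(\varsigma+1/n)^{\otimes n}$. For $\mathbf x$ of type $P'$ we get

$$\min_{0\le a\le1}\operatorname{tr}W_{\mathbf x}^aV^{1-a}\ge e^{-nE_n},\qquad\frac{\operatorname{tr}V}M\le2e^dn^{-b}e^{-nE_n}.$$

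Let $a$ attain this minimum, and give $(i,j)$ probability proportional to $\lambda_i^a\nu_j^{1-a}|\langle e_i,f_j\rangle|^2$. With $Z=\log(\lambda_i/\nu_j)$,

$$m(W_{\mathbf x},V)=\operatorname{tr}(W_{\mathbf x}^aV^{1-a})\,\mathbb Ee^{\min\{(1-a)Z,\,-aZ\}}.$$

Minimality of $a$ gives $\min\{(1-a)\mathbb EZ,-a\mathbb EZ\}=0$. The variable $Z$ is a sum of $n$ independent terms, each with range $O(\log n)$. Hence

$$\Pr[|Z-\mathbb EZ|\le C\log n]\ge c/\sqrt n.$$

This follows from Chebyshev's inequality if the standard deviation is below $\frac C2\log n$, and from the Berry–Esseen theorem otherwise. Thus $m(W_{\mathbf x},V)\ge n^{-C}e^{-nE_n}$, with $C$ independent of $b$.

Choose $b$ large. By (11), every type class of $Q$-mass at least $n^{-|\mathcal X|-1}$ gives

$$\mathsf P\ge n^{-C}e^{-nE(R)+c'nH^2(P',P)}.$$

The remaining type classes have total mass at most $1/n$. Both assertions follow. ∎

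## Appendix C. Proof of Lemma 3

We first show that

$$F_s(Q)\le Ms^{-\eta}\sum_{\mathbf x}Q(\mathbf x)W_{\mathbf x}^\eta\le\bar F_s:=n^CMs^{-\eta}A^{\otimes n},\qquad\operatorname{tr}\bar F_s^p=n^{O(1)}\frac\Lambda s.\tag{13}$$

This is clear for $P^{\otimes n}$, so let $Q$ be uniform on a type class in $\mathcal T_n$. A word then has $O(\log n)$ letters outside the support of $P$. Condition on these letters and their positions, and bound each corresponding factor $W_x^\eta$ by $CA$. The other coordinates are uniform on a type class whose probability under the product measure is at least $n^{-C}$. This proves (13).

Fix $s\in\mathcal S_n$. Write $F=F_s(Q)$ and $T_m=T_s(W_{\mathbf x_m})$, and put $\delta=e^{-\epsilon n}$ for a small $\epsilon>0$. Let $\Pi_0,\Pi_1,\Pi_2$ be the spectral projections of $F$ for $[0,\delta)$, $[\delta,1/\delta]$ and $(1/\delta,\infty)$. Split $N_s=N^0+N^1+N^2$, where $N^i$ has zero diagonal blocks and off-diagonal blocks $T_m^{1/2}\Pi_iT_{m'}^{1/2}$. Then

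$$\mathbb E\|N^0\|_2^2\le\operatorname{tr}F^2\Pi_0\le\delta^{1-\rho}\operatorname{tr}F^p,\qquad\mathbb E\|N^2\|_1\le2\operatorname{tr}F\Pi_2\le2\delta^\rho\operatorname{tr}F^p.$$

Next, $N^1=G-\bigoplus_mT_m^{1/2}\Pi_1T_m^{1/2}$, where $G\ge0$ has the same nonzero spectrum as $\Pi_1\sum_mT_m\Pi_1$. The direct sum and the operator $\Pi_1(\sum_mT_m-F)\Pi_1$ both have mean squared Hilbert–Schmidt norm at most

$$v=M\,\mathbb E\operatorname{tr}(T_1\Pi_1)^2.$$

The expression $\operatorname{tr}(XY)^2$ is monotone in each of $X,Y\ge0$. Using $T_1\le(W_{\mathbf x_1}/s)^{\eta/2}$ and $\Pi_1\le(\bar F_s/\delta)^{\rho/2}$, we obtain

$$v\le n^{O(1)}\delta^{-\rho}\frac{M^p}s\sum_{\mathbf x}Q(\mathbf x)\prod_j\operatorname{tr}(W_{x_j}^{\eta/2}A^{\rho/2})^2.$$

For Hermitian $X,Y$ we have $\operatorname{tr}X^2Y^2-\operatorname{tr}(XY)^2=\frac12\|[X,Y]\|_2^2$. Each factor with $P(x_j)>0$ is therefore at most $\operatorname{tr}A^p$, and strictly smaller for at least one such letter. Hence $v\le e^{-cn}\Lambda/s$ if $\epsilon$ is small.

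Combining these estimates, we can write $N_s=G'+Y_1+Y_2$. Here $G'\ge0$ has the nonzero spectrum of $F\Pi_1$, the $Y_i$ are Hermitian, and

$$\mathbb E\|Y_1\|_1+\mathbb E\|Y_2\|_2^2\le e^{-cn}\Lambda/s.$$

By Lidskii's theorem, the ordered eigenvalues of $N_s$ and $G'$ differ by the sum of two vectors. One has $\ell^1$ norm at most $\|Y_1\|_1$, and the other has $\ell^2$ norm at most $\|Y_2\|_2$.

Both $\phi_+$ and $\phi_+'$ are 1-Lipschitz, and $(\phi_+')^2\le2\phi_+$. A negative eigenvalue $y$ of $N_s$ is at least $-1/(1+s^2)$, so $\phi(y)\le Cny^2$. It follows that

$$\operatorname{tr}\phi(N_s)\le\operatorname{tr}\phi(F)+\sqrt{2\operatorname{tr}\phi(F)}\,\|Y_2\|_2+Cn(\|Y_1\|_1+\|Y_2\|_2^2).$$

By (13), $\mathbb E\operatorname{tr}\phi(N_s)\le\operatorname{tr}\phi(F)+e^{-cn}\Lambda/s$. Integrate over $\mathcal S_n$ and apply Lemma 1. The remainder is negligible by Lemma 2. ∎

## Appendix D. Proof of Lemma 4

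Write $F_s=F_s(Q)$. This is the average of $\iota^*\mathbf T_s\iota$ over permutations of the tensor factors, and (13) applies to it. Fix a positive frequency $\omega_1$ of $\gamma$. For $L\in\omega_1\mathbb Z$, put

$$b_L=\operatorname{tr}\phi(N_{se^L})+\operatorname{tr}\phi(F_{se^L}),\qquad B(s)=n^{-\kappa-2}\frac\Lambda s+\sum_{L\in\omega_1\mathbb Z}\frac{e^Lb_L}{1+L^2}.$$

Thus

$$b_L\le(1+L^2)e^{-L}B(s).\tag{14}$$

Lemmas 1 and 2 give $\int_{\mathcal S_n}B(s)\,ds=O(MP_e(\mathcal C)+MJ_n(Q))$. By Lemma 1 it therefore suffices to prove, uniformly in $s$, that

$$\operatorname{tr}\phi_+(N_s)\ge\operatorname{tr}\phi(F_s)-o(B(s)).\tag{15}$$

Fix arbitrary sequences of codes and of values $s=s_n$, and write

$$B=B(s),\qquad\ell=\log(\mathbf W/s),\qquad u=e^{\eta\ell/2}\iota.$$

We will use the inequality $|y|\le2\sqrt{\phi(y)}+2\phi(y)$ for $y>-1$. It shows that the $q$ largest singular values of a Hermitian $Y>-1$ have sum at most

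$$2\sqrt{q\operatorname{tr}\phi(Y)}+2\operatorname{tr}\phi(Y).\tag{16}$$

### Empirical observables

For a family $K=(K_x)_{x\in\mathcal X}$ of matrices, the *average* $\bar K$ acts on the summand of $\mathcal I$ belonging to a codeword $\mathbf x$ as $\frac1n\sum_jK_{x_j}^{(j)}$. The superscript indicates the tensor factor. An *observable* is a fixed polynomial in averages. Observables are bounded uniformly in $n$, and their commutators are $O(1/n)$.

The *value* of an observable is obtained by replacing each $\bar K$ with $\sum_xP(x)\operatorname{tr}\tau_xK_x$. An observable $\mathsf a$ has *frequency* $\omega$ if $[\ell,\mathsf a]=\omega\mathsf a$, in which case $\psi(\ell)\mathsf a=\mathsf a\psi(\ell+\omega)$ for every function $\psi$. Decomposing each $K_x$ along the eigenspaces of $W_x$ writes any observable as a finite sum of observables of definite frequency.

If all $K_x$ equal one matrix $h$, we write $\bar h$. We use the same symbol for $\frac1n\sum_jh^{(j)}$ on $\mathcal H^{\otimes n}$, so that

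$$\iota^*\bar h=\bar h\iota^*.\tag{17}$$

The component of $\bar h$ with frequency $\omega$ has value $\operatorname{tr}h\gamma_\omega$. By multiplying such components we obtain, for each $L\in\Gamma$, an observable $\mathsf a_L$ of frequency $L$ and value $1$.

**Lemma 6.** There is an integer $k$, depending only on $(W,R)$, with the following property. Let $\mathsf m$ be a product of $k$ observables of value $0$, and let $Z$ be the permutation average of $u^*\mathsf m^*\mathsf mu$. Then $\operatorname{tr}Z^p=o(B)$.

*Proof.* By (13), $Z\le C\bar F_s$. Operator monotonicity of $y^\rho$ gives

$$\operatorname{tr}Z^p\le C\operatorname{tr}Z\bar F_s^\rho\le n^{O(1)}\frac\Lambda s\max_{\mathbf x\in\mathcal T_n}\operatorname{tr}(\mathsf m^*\mathsf m\,\tau_{x_1}\otimes\cdots\otimes\tau_{x_n}),$$

with an exponent that does not depend on $k$. The product operator has trace $n^{O(1)}$, and we normalize it to a state.

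In this state an average of value $0$ equals $O(\sqrt{\log n/n})$ plus $n^{-1}$ times a sum of single-site terms of mean zero. In a product of $i$ such sums, a term contributes to the expectation only if no site occurs exactly once. There are $O(n^{i/2})$ such terms.

Each observable of value $0$ is a polynomial without constant term in averages of value $0$. So the expectation of $\mathsf m^*\mathsf m$ is $O((\log n/n)^k)$. Take $k$ large. ∎

### Small eigenvalues

**Lemma 7.** We have $\lim_{\delta\downarrow0}\limsup_nB^{-1}\operatorname{tr}\min\{F_s,\delta\}^2=0$.

*Proof.* Fix a positive $L\in\omega_1\mathbb Z$. Put $\mathsf a=\mathsf a_L$ and $\psi(y)^2=e^{-\eta y}/(1+e^{-2y})\le1$. Writing $(1-\mathsf a)^k=1-\sum_{i=1}^kc_i\mathsf a^i$, we get

$$\psi(\ell)u=\sum_{i=1}^kc_i\mathsf a^i\psi(\ell+iL)u+\psi(\ell)(1-\mathsf a)^ku.$$

The observable $\mathsf b=(\mathsf a^i)^*\mathsf a^i$ commutes with $\ell$, has value $1$, and satisfies $\mathsf b\le2+(\mathsf b-1)^{2k}$. Also,

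$$u^*\psi(\ell+iL)^2u=e^{-\eta iL}\iota^*\mathbf T_{se^{-iL}}\iota.$$

Here $i$ is the summation index. Take the squared modulus of the first identity and average over permutations. Lemma 6 gives

$$F_s\le C_k\sum_{i=1}^ke^{-\eta iL}F_{se^{-iL}}+Z,\qquad Z\ge0,\quad\operatorname{tr}Z^p=o(B),$$

where $C_k$ does not depend on $L$.

Put $\delta=e^{-\eta kL}$. For $y\ge0$ we have $\min\{e^{-\eta iL}y,\delta\}^2\le4e^{-2\eta iL}\phi(y)$. Weyl's inequalities and (14) now give

$$\operatorname{tr}\min\{F_s,\delta\}^2\le C_k'\sum_{i=1}^k(1+i^2L^2)e^{(1-2\eta)iL}B+o(B).$$

Since $2\eta>1$, the sum tends to zero as $L\to\infty$. ∎

### Absence of cancellation

Fix $\delta>0$, and let $\Pi$ be the spectral projection of $F_s$ for $(\delta,\infty)$. It is permutation invariant and has rank at most $B/\phi(\delta)$. For $\mathsf m$ as in Lemma 6 and any matrix $h$, we have

$$\|\mathsf mu\Pi\|_2^2=o(B),\qquad\|(\bar h-\operatorname{tr}h\sigma)\Pi\|_2^2=o(B).\tag{18}$$

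The first quantity equals $\operatorname{tr}\Pi Z$, so Hölder's inequality gives the first claim.

For the second claim, take $h$ Hermitian and let $Y$ be the projection $\{|\bar h-\operatorname{tr}h\sigma|>\epsilon\}$. Since $\Pi\le\bar F_s/\delta$,

$$\operatorname{tr}(Y\Pi Y)^p\le\delta^{-p}\operatorname{tr}Y\bar F_s^p=n^{O(1)}\frac\Lambda s\operatorname{tr}Y\sigma^{\otimes n}=o(B)$$

by Hoeffding's inequality. Hölder's inequality gives $\operatorname{tr}Y\Pi=o(B)$, and $\epsilon$ is arbitrary.

The next lemma is the precise form of (5).

**Lemma 8.** Fix $\epsilon>0$ and a nonnegative $\theta\in C_c(\mathbb R)$. Let $\mathcal F$ be a subspace of the range of $\Pi$ on which

$$\|(1-\Pi)\iota^*\theta(\ell)\iota f\|^2\le\|\theta(\ell)\iota f\|^2-\epsilon\|f\|^2.\tag{19}$$

Then $\dim\mathcal F=o(B)$.

*Proof.* Suppose that $\dim\mathcal F\ge cB$ along a subsequence. All limits in $n$ below are taken along a fixed free ultrafilter on this subsequence. The *limit space* of a sequence of Hilbert spaces is their ultraproduct, that is, bounded sequences modulo those whose norms tend to zero.

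*Step 1: shrinking $\mathcal F$.* The operator $\iota^*\mathbf T_{se^L}\iota$ has the nonzero spectrum of $N_{se^L}+\mathbf T_{se^L}$. So it has at most $b_L/\phi(a)$ eigenvalues above $a+1$. By (14) we can choose thresholds $a$, depending on $L$ but not on $n$, such that these counts sum to at most $cB/4$. The same argument applies to $\iota^*\theta(\ell)\iota\le C\iota^*\mathbf T_s\iota$.

Pass to the vectors of $\mathcal F$ that are orthogonal to all the exceptional eigenvectors. Then $\iota^*\theta(\ell)\iota$ and each operator $1\{\ell\ge L\}\iota$ are bounded on $\mathcal F$, uniformly in $n$.

By (18) we can remove $o(B)$ further dimensions so that

$$\|\mathsf mu|_{\mathcal F}\|\to0\tag{20}$$

for every product $\mathsf m$ of $k$ observables of value $0$. Indeed, it suffices to arrange this for the finitely many products of $k$ elements of a basis of the averages of value $0$. We still have $q:=\dim\mathcal F\ge c'B$.

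Let $Y,Y':\mathcal F\to\mathcal I$ have ranges in $\{\ell\ge L\}$, where $L\in\omega_1\mathbb Z$. On this subspace $\mathbf T_{se^L}\ge\frac12$. Hence (14) and (16) give

$$q^{-1}|\operatorname{tr}Y^*(\iota\iota^*-1)Y'|\le\beta_L\|Y\|\|Y'\|,\tag{21}$$

where $\beta_L$ is finite and independent of $n$, and $\beta_L\to0$ as $L\to+\infty$.

*Step 2: a group of shifts.* Take any sequence of unit vectors $f\in\mathcal F$. In the limit space of the spaces $\mathcal I$, let $\mathcal V$ be the closed span of the vectors $\mathsf a\psi(\ell)uf$. Here $\mathsf a$ is an observable and $\psi$ is bounded with bounded support. Observables act on $\mathcal V$ as commuting normal operators.

If $\mathsf a$ has frequency $0$ and value $0$, then $\mathsf a^k\psi(\ell)uf=\psi(\ell)\mathsf a^kuf=0$ by (20). Normality gives $\mathsf a=0$ on $\mathcal V$. Applying this to $\mathsf a^*\mathsf a$ shows that every observable of definite frequency and value $0$ vanishes on $\mathcal V$. It follows that the $\mathsf a_L$ act as a unitary representation $S^L$ of $\Gamma$, and that

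$$\bar h=\sum_\omega\operatorname{tr}(h\gamma_\omega)S^\omega\quad\text{on }\mathcal V.\tag{22}$$

*Step 3: extension to real shifts.* For a bounded interval $I$ and $L\in\Gamma$, put

$$U(L)=1_I(\ell)\mathsf a_Luf=S^L1_{I-L}(\ell)uf\in\mathcal V.$$

By (20), all $k$th differences of $U$ vanish. Thus $U$ is a polynomial of degree less than $k$ on $\Gamma\cong\mathbb Z^r$.

Regard $L$ as a linear form on $\mathbb R^r$. The last display shows that $U$ is bounded on the lattice points of every slab $|L|\le a$. Lagrange interpolation on cubes of $k^r$ lattice points then shows that it is bounded on each hyperplane $L=\text{const}$, and hence constant there. So $U$ is a polynomial in the real variable $L$. Newton's formula gives

$$U(L)=\sum_{j<k}\binom{L/\omega_1}j1_I(\ell)(\mathsf a_{\omega_1}-1)^juf.$$

Let $\psi(y)=\theta(y)e^{-\eta y/2}$. For every $n$ and every real $L$, define $z_L:\mathcal F\to\mathcal I$ by

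$$z_L=\psi(\ell-L)\sum_{j<k}\binom{L/\omega_1}j(\mathsf a_{\omega_1}-1)^ju.$$

Then $z_0=\theta(\ell)\iota$, and the range of $z_L$ lies in $\{|\ell-L|\le C\}$. By Step 1, $z_L$ is locally bounded and continuous in operator norm, uniformly in $n$.

For $L\in\Gamma$ we have just shown that $z_Lf=S^Lz_0f$ in $\mathcal V$. The sequence $f$ was arbitrary, so (22) and unitarity give

$$\Big\|\bar hz_L-\sum_\omega\operatorname{tr}(h\gamma_\omega)z_{L+\omega}\Big\|\to0,\qquad\|z_L^*z_{L+a}-z_0^*z_a\|\to0\tag{23}$$

for $L,a\in\Gamma$. Since $\Gamma$ is dense, (23) holds for all real $L$ and $a$.

*Step 4: the contradiction.* Let $\mathcal K$ be the limit space of the operators $\mathcal F\to\mathcal H^{\otimes n}$ with norm $q^{-1/2}\|\cdot\|_2$. Let $\hat h$ be left multiplication by $\bar h$, and put $\Phi(L)=\iota^*z_L$.

By (21), $\Phi$ is well defined and continuous. Relations (17), (21) and (23) give (6). Since $\beta_L\to0$, they also give

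$$\lim_{L\to\infty}\langle\Phi(L),\Phi(L+a)\rangle=r(a):=\lim_nq^{-1}\operatorname{tr}z_0^*z_a.$$

The function $r$ is continuous, positive definite and compactly supported. It is therefore the Fourier transform of a finite measure without atoms, of total mass $r(0)$. This verifies (7).

The operator $\iota^*z_0$ is bounded by Step 1. Hence (18) shows that $y=\Pi\Phi(0)$ satisfies $\hat hy=\operatorname{tr}(h\sigma)y$. Lemma 5 yields $\|(1-\Pi)\Phi(0)\|^2\ge r(0)$. But (19) bounds the same quantity by $r(0)-\epsilon$. ∎

### Proof of (15)

Fix a positive $L\in\omega_1\mathbb Z$. Choose $\chi\in C_c(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-L,L]$. Put

$$\theta(y)=\frac{\chi(y)^2}{1+e^{-2y}},\qquad X=\theta(\ell)^{1/2}\iota,\qquad G=X\Pi X^*.$$

Then $\chi(\ell)N_s\chi(\ell)=G+N'$, where $N'=X(1-\Pi)X^*-\theta(\ell)\ge-1$ and

$$\langle Xf,N'Xf\rangle=\|(1-\Pi)\iota^*\theta(\ell)\iota f\|^2-\|\theta(\ell)\iota f\|^2.$$

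Let $\mathcal U$ be the spectral subspace of $G$ for eigenvalues above $\epsilon>0$. It has dimension $O(B)$. Each $v\in\mathcal U$ equals $Xf$, where $f$ lies in the range of $\Pi$, depends linearly on $v$, and satisfies $\epsilon\|f\|^2\le\|v\|^2$.

By Lemma 8, the compression of $N'$ to $\mathcal U$ has only $o(B)$ eigenvalues below any fixed negative number. Its negative part therefore has trace $o(B)$. Conjugation by a contraction does not increase $\operatorname{tr}\phi_+$, so

$$\operatorname{tr}\phi_+(N_s)\ge\operatorname{tr}\phi(G)-\epsilon\operatorname{rank}\Pi-o(B).$$

Since $\epsilon$ is arbitrary, the middle term may be absorbed into $o(B)$.

Let $F'$ be the permutation average of $X^*X$. By convexity,

$$\operatorname{tr}\phi(G)=\operatorname{tr}\phi(\Pi X^*X\Pi)\ge\operatorname{tr}\phi(\Pi F'\Pi).$$

The choice of $\chi$ gives $0\le F_s-F'\le2F_{se^L}+2e^{-2L}F_{se^{-L}}$. By (14) and (16),

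$$\operatorname{tr}\Pi(F_s-F')\le C_\delta(1+L^2)e^{-L/2}B.$$

Altogether,

$$\operatorname{tr}\phi_+(N_s)\ge\operatorname{tr}\phi(F_s)-\operatorname{tr}\min\{F_s,\delta\}^2-C_\delta(1+L^2)e^{-L/2}B-o(B).$$

Let $n\to\infty$, then $L\to\infty$, and then $\delta\downarrow0$ using Lemma 7. This proves (15) and Lemma 4. ∎

## Appendix E. Proofs for Generic Channels

*Proof of Proposition 1.* The set $\{(w,w')\in\mathbb C^2:\gamma(w)=\gamma(w')\}$ is a proper analytic subset. It consists of irreducible curves and countably many points. It suffices to show that every such curve $Y$ is the diagonal.

If both imaginary parts were bounded on $Y$, then $|e^{-w^2-w'^2}|$ would attain a maximum on $Y$. It would be constant by the maximum principle, and $Y$ would be compact, which is impossible.

The function $\gamma$ is bounded on horizontal strips, and $\|\gamma(w)\|\asymp e^{\omega_1|\operatorname{Im}w|}$ for large $|\operatorname{Im}w|$. So $Y$ has points where both imaginary parts are arbitrarily large in absolute value. Their signs agree, since $\gamma_{\omega_1}^*$ is not a multiple of $\gamma_{\omega_1}$. By complex conjugation we may assume that they are negative.

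Choose $h$ with $\operatorname{tr}h\gamma_{\omega_1}=1$. In a sufficiently low half-plane, $\operatorname{tr}h\gamma(w)=e^{i\omega_1g(w)}$, where $g(w)-w\to0$ and $g'(w)\to1$ uniformly as $\operatorname{Im}w\to-\infty$. Thus $g$ is injective there, and its image contains a half-plane.

Near one of the points just found, $Y$ is the graph $w'=g^{-1}(g(w)+2\pi j/\omega_1)$ for an integer $j$. By analytic continuation, $Y$ contains this graph over a whole half-plane. On it, $w'-w\to2\pi j/\omega_1$ as $\operatorname{Im}w\to-\infty$.

Now choose $h'$ with $\operatorname{tr}h'\gamma_{\omega_1}=0$ and $\operatorname{tr}h'\gamma_{\omega_2}=1$. Then $\operatorname{tr}h'\gamma(w)=e^{i\omega_2w}(1+o(1))$, so $e^{2\pi ij\omega_2/\omega_1}=1$. Irrationality forces $j=0$, and $Y$ is the diagonal. ∎

*Proof of Theorem 2.* Almost every channel has the following two properties.

1. Each $W_x$ has simple positive eigenvalues $\lambda_{x,i}$, and the numbers $\log(\lambda_{x,i}/\lambda_{x,d})$, for $x\in\mathcal X$ and $i<d$, are linearly independent over $\mathbb Q$.
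2. For $x\ne x'$, no eigenvector of $W_x$ is orthogonal to an eigenvector of $W_{x'}$.

We first prove regularity. For a nonempty $S\subset\mathcal X$, let $E_S(R)$ be the exponent of the channel restricted to $S$. This function is convex, so it has a second-order expansion at almost every $R$. At such a rate its optimizer $\rho_S$ is unique. If $\rho_S>0$, the corresponding matrix $A_S$ is also unique, by strict convexity of $\operatorname{tr}A^{1+\rho_S}$.

The pair $(\rho_S,A_S)$ does not depend on the states $W_x$ with $x\notin S$. For such $x$, the equation

$$\operatorname{tr}W_x^{1/(1+\rho_S)}A_S^{\rho_S}=\operatorname{tr}A_S^{1+\rho_S}\tag{24}$$

defines a null set of $W_x$, because its left side is real analytic and nonconstant. By Fubini's theorem, for almost every $W$ and almost every $R$, all the expansions exist and none of the equations (24) holds.

Fix such a pair with $R$ between $R_{\rm crit}$ and the capacity. Take a maximizer $(\rho,P)$ whose support $S$ is minimal. Then $(\rho,A)=(\rho_S,A_S)$. The matrices $W_x^\eta$, $x\in S$, are affinely independent by Carathéodory's argument. The optimality conditions and the failure of (24) give $\operatorname{tr}W_x^\eta A^\rho>\operatorname{tr}A^p$ for $x\notin S$.

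The Hessian of $A\mapsto\operatorname{tr}A^p$ is positive definite. By the implicit function theorem, for $\rho'$ near $\rho$ the maximizer $P_{\rho'}$ of $E_0(\rho',\cdot)$ is unique, has support $S$, and is smooth in $\rho'$. The loss from using another $P'$ is at least linear in $P'(\mathcal X\setminus S)$ and at least quadratic in $P'-P_{\rho'}$. Hence

$$E_0(\rho',P')\le E_0(\rho',P_{\rho'})-cH^2(P',P_{\rho'}).$$

Moreover, for all $\rho',P''$ and all $R'$ near $R$,

$$E_0(\rho',P'')-\rho'R\le E(R')+\rho'(R'-R)\le E(R)+(\rho'-\rho)(R'-R)+C(R'-R)^2.$$

Optimizing over $R'$ bounds the left side by $E(R)-c\min\{1,(\rho'-\rho)^2\}$. Together with $H^2(P_{\rho'},P)=O((\rho'-\rho)^2)$ and $H^2\le2$, these estimates prove (1).

It remains to verify the clock. We have $|S|\ge2$ because $E(R)>0$. If $A$ is scalar, then $\operatorname{tr}W_x^\eta$ is the same for all $x\in S$. The spectra are distinct, so this happens for only finitely many $\eta\in[\frac12,1]$. Each such $\eta$ belongs to at most one of the rates under consideration, because $P$ is unique and $R=\partial_\rho E_0(\rho,P)$. Discard these rates.

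By properties 1 and 2, a nonscalar $A$ commutes with at most one $W_x$. If $|S|=2$, it commutes with neither state of $S$, since otherwise the two states would commute. In all cases, therefore, at least two letters $x\in S$ have $[\tau_x,W_x]\ne0$.

By property 1, $\gamma$ then has at least two positive frequencies, and any two of them have irrational ratio. Each $\gamma_\omega$ with $\omega\ne0$ is a multiple of $|e\rangle\langle e'|$, for two distinct eigenvectors of one $W_x$. By property 2, no two of these matrices are proportional. Proposition 1 applies. ∎

## References

[1] R. L. Dobrushin, "Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix," *Theory Probab. Appl.*, vol. 7, pp. 270–300, 1962.

[2] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inform. Theory*, vol. 19, pp. 244–246, 1973.

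[3] J. Honda, "Exact asymptotics for the random coding error probability," in *Proc. ISIT*, 2015, pp. 91–95; arXiv:1506.03355.

[4] J. Honda, "Comprehensive analysis on exact asymptotics of random coding error probability," arXiv:1707.04401, 2017.

[5] Y. Altuğ and A. B. Wagner, "On exact asymptotics of the error probability in channel coding: symmetric channels," arXiv:1908.11419, 2019.

[6] M. V. Burnashev and A. S. Holevo, "On the reliability function for a quantum communication channel," *Probl. Inf. Transm.*, vol. 34, pp. 97–107, 1998.

[7] M. Dalai, "Lower bounds on the probability of error for classical and classical-quantum channels," *IEEE Trans. Inform. Theory*, vol. 59, pp. 8027–8056, 2013.

[8] J. M. Renes, "Tight lower bound on the error exponent of classical-quantum channels," *IEEE Trans. Inform. Theory*, vol. 71, pp. 530–538, 2025.

[9] K. Li and D. Yang, "Reliability function of classical-quantum channels," *Phys. Rev. Lett.*, vol. 134, 010802, 2025.

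[10] H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232, 2025.

[11] H.-C. Cheng, M.-H. Hsieh, and M. Tomamichel, "Quantum sphere-packing bounds with polynomial prefactors," *IEEE Trans. Inform. Theory*, vol. 65, pp. 2872–2898, 2019.

[12] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246, 2026.

[13] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde, and M. Xu, "Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing," arXiv:2611.30038, 2026.

[14] Z. Baghali Khanian, M. Hayashi, D. Leung, F. Salek, and G. Smith, "Joint source-channel coding over classical-quantum channels: second-order asymptotics and logarithmic terms," arXiv:2612.47863.

[15] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.

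[16] J. Tyson, "Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo-Curlander bounds," *J. Math. Phys.*, vol. 50, 032106, 2009.

[17] L. Schwartz, "Théorie générale des fonctions moyenne-périodiques," *Ann. of Math.*, vol. 48, pp. 857–929, 1947.

[18] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, pp. 1040–1057, 2009.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
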